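# Stability regions in trilevel capacity planning: A nearest-point proof and a corrected converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the capacity planning model of Florensa Campo et al., a leader expands, a competitor responds, and a market buys at least cost. Their main structural result is a test on the market's multipliers that identifies leader plans with the same reaction. We give a short proof that the test is sufficient, assuming, as the original proof tacitly does, that the competitor's unit margins are nonnegative. The central step chooses a nearest point and moves one customer's demand between two plants. The proof allows ties and covers all three optimistic tie-breaking rules, provided that the multipliers for the hierarchical rule are computed from its tie-breaking prices. The test was stated as an equivalence, but necessity is false in general. We prove necessity for plans that only add expansions, when the least multiplier is used. Small instances show that none of these restrictions can be dropped.

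*Keywords:* Multilevel programming, stability regions, transportation problem, degeneracy.

## 1. Introduction

A producer who plans capacity against a rational competitor must solve a bilevel problem to evaluate each candidate plan. It is therefore valuable to recognize plans that provoke a reaction already computed. Florensa Campo et al. [2, Prop. 6] give a test for this purpose: the leader may add capacity wherever the market's capacity multipliers vanish, and neither the competitor nor the market will change its decision.

This paper has two aims: to simplify the proof of that result, and to correct its statement. The result is printed as an equivalence, although the argument in [2] addresses only sufficiency, which is the direction needed for cuts. **The printed equivalence is false**, even with unique reactions and multipliers. We prove sufficiency in a slightly stronger form, under the sign condition on margins that it requires. We also prove the converse for added expansions and the least multiplier.

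### 1.1. Earlier proofs

The difficulty is to show that added leader capacity cannot make any alternative plan more profitable for the competitor. In [2], this is derived one plant at a time from a monotonicity theorem for multipliers due to Garcia-Herreros et al. [4], together with an auxiliary problem with reduced capacities. That argument infers a positive multiplier from a saturated plant, which can fail in the presence of ties.

The underlying fact, that suppliers are substitutes, is classical: see Shapley [9], Gale and Politof [3], and Granot and Veinott [5]. This theory offers a second route, in which the difference of two optimal flows is decomposed into cycles and the cycles are sorted by the arcs they traverse. A third route uses the lattice structure of the dual, as surveyed by Fahli and Galichon [1, Sec. 4.2.3].

Our replacement is the two-paragraph Step 1 of Appendix A. It treats all plants and periods at once and uses no paths, cycles, induction or duality. The only outside theorem in our proof is complementary slackness, which serves to express the conclusion in terms of multipliers.

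### 1.2. Exchange arguments

Several ingredients are borrowed. Recombining two optimal solutions into two feasible ones with the same sum is a standard device in network flows and discrete convex analysis [5, 7]. Our nearest-point choice adapts a folklore argument for matchings: take a matching that shares as many edges as possible with a given one, and swap a single edge. The recombination it produces is a fractional relative of the Mendelsohn–Dulmage theorem [6]. The existence of a least multiplier is the lattice property of Shapley and Shubik [10]. The overall outline, in which the old reaction keeps its value while no alternative gains, comes from [2]. Our contribution is to show that the single swap settles the hard step, and to determine the correct form of the result.

Section 2 describes the model and Section 3 its tie-breaking rules. Section 4 states the results, Section 5 presents the counterexamples, and Section 6 concludes.

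## 2. The capacity planning model

Let $T$, $I$ and $J$ be finite sets of periods, plants and customers. The leader (she) owns the plants in $I_{\mathcal L}$ and the competitor (he) owns those in $I_{\mathcal C}$. Third-party plants of fixed capacity may also be present. The firms choose plans $x_{\mathcal L}\in X_{\mathcal L}$ and $x_{\mathcal C}\in X_{\mathcal C}$ from fixed finite sets. The capacity $c_{t,i}$ of plant $i$ in period $t$ is its initial capacity plus a fixed increment for each expansion its owner has completed. We write $c(x_{\mathcal L},x_{\mathcal C})$ for the vector of capacities. Inequalities, minima and maxima of vectors are componentwise.

An assignment $y$ puts the load $\ell_{t,i}(y)=\sum_{j}y_{t,i,j}$ on plant $i$ in period $t$. Given demands $D$ and prices $p$, the feasible and optimal assignments of the market are

$$Y(c)=\Big\{y\ge 0:\ \sum_{i}y_{t,i,j}=D_{t,j}\ \ \forall\, t,j,\quad \ell(y)\le c\Big\},\qquad \Psi(c)=\arg\min_{y\in Y(c)}p\cdot y. \tag{1}$$

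As in [2], the initial capacities cover the demand, so these sets are nonempty polytopes.

The dual problem maximizes $D\cdot\lambda-c\cdot\mu$ subject to $\lambda_{t,j}-\mu_{t,i}\le p_{t,i,j}$ and $\mu\ge0$. We call the $\mu$-part of an optimal dual solution an *optimal multiplier at $c$*. After eliminating $\lambda$, complementary slackness [8] states that $y\in Y(c)$ is optimal if and only if some $\mu\ge0$ satisfies

$$y_{t,i,j}>0\ \Longrightarrow\ p_{t,i,j}+\mu_{t,i}\le p_{t,h,j}+\mu_{t,h}\quad\forall\,h\in I, \tag{2}$$

$$\mu\cdot\big(c-\ell(y)\big)=0. \tag{3}$$

For an optimal $y$, these vectors $\mu$ are exactly the optimal multipliers.

The competitor's delivered price $P_{t,i,j}$ is a plant price $S_{t,i}$ plus the transportation cost. With unit production cost $F_{t,i}$, his margin is $m_{t,i}=S_{t,i}-F_{t,i}$ for every customer. Setting $m_{t,i}=0$ for $i\notin I_{\mathcal C}$ and writing $K$ for his fixed costs, his objective is

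$$NPV_{\mathcal C}(x_{\mathcal C},y)=m\cdot\ell(y)-K(x_{\mathcal C}). \tag{4}$$

**Assumption 1.** *The competitor's margins are nonnegative: $m\ge0$.*

This assumption is used without mention in Step 2 of [2, Appendix A]. Instance 3 shows that the result fails without it.

## 3. Reactions under degeneracy

Three rules for resolving ties are defined in [2, Def. 5]. Under the *Sequentially* and *Strategically Optimistic* rules we take $p=P$, the vector of delivered prices.

Under the *Hierarchically Optimistic* rule, the market selects from its cheapest assignments those that maximize the leader's operating profit $g\cdot y$. We represent this by $p=P-\varepsilon g$ for a small $\varepsilon>0$, in line with the penalty used in [2, Sec. 5.2]. The representation is exact. Only finitely many polytopes $Y(c)$ occur, so for small $\varepsilon$ both criteria select the same vertices of each, and hence the same face.

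Let $\overline V(x_{\mathcal L},\tilde x)$ and $\underline V(x_{\mathcal L},\tilde x)$ be the maximum and minimum of $NPV_{\mathcal C}(\tilde x,\cdot)$ over $\Psi(c(x_{\mathcal L},\tilde x))$. In this notation, Defs. 5 and 6 of [2] read as follows.

**Definition 1.** A pair $(x_{\mathcal C},y)$ is a *reaction* to $x_{\mathcal L}$ if $y\in\Psi(c(x_{\mathcal L},x_{\mathcal C}))$ and the inequality of the chosen rule holds for every $\tilde x\in X_{\mathcal C}$:

$$
\begin{aligned}
&\text{Sequential:} & NPV_{\mathcal C}(x_{\mathcal C},y)&\ge\overline V(x_{\mathcal L},\tilde x),\\
&\text{Strategic:} & NPV_{\mathcal C}(x_{\mathcal C},y)&\ge\underline V(x_{\mathcal L},\tilde x),\\
&\text{Hierarchical:} & \overline V(x_{\mathcal L},x_{\mathcal C})&\ge\overline V(x_{\mathcal L},\tilde x).
\end{aligned}\tag{5}
$$

The *Stability Region* $R(x_{\mathcal C},y)$ is the set of leader plans to which $(x_{\mathcal C},y)$ is a reaction.

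## 4. Stability Regions and multipliers

Fix one of the three rules, with its prices $p$. Let $(x^k_{\mathcal C},y^k)$ be a reaction to $x^k_{\mathcal L}$, let $x_{\mathcal L}$ be another leader plan, and put

$$c^k=c(x^k_{\mathcal L},x^k_{\mathcal C}),\qquad c=c(x_{\mathcal L},x^k_{\mathcal C}).$$

The main result says that when the leader's capacities grow, only the market's decision needs to be checked. Its proof is in Appendix A.

**Proposition 1.** *Under Assumption 1, if $c\ge c^k$, the following are equivalent:*

- *(a) $x_{\mathcal L}\in R(x^k_{\mathcal C},y^k)$;*
- *(b) $y^k\in\Psi(c)$;*
- *(c) $\mu\cdot(c-c^k)=0$ for some optimal multiplier $\mu$ at $c^k$.*

For a given optimal multiplier $\mu^k$ at $c^k$, the test of [2, Eqn. (46)] is the disjunction

$$\big[c_{t,i}=c^k_{t,i}\big]\ \vee\ \begin{bmatrix}c_{t,i}\ge c^k_{t,i}\\ \mu^k_{t',i}=0\quad\forall\,t'\ge t\end{bmatrix}\qquad\forall\,t\in T,\ i\in I_{\mathcal L}. \tag{6}$$

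The range of $t'$ includes $t$, as the proof in [2] also requires.

**Proposition 2.** *Under Assumption 1:*

1. *For any optimal multiplier $\mu^k$ at $c^k$, Eqn. (6) implies $x_{\mathcal L}\in R(x^k_{\mathcal C},y^k)$.*
2. *There is a componentwise least optimal multiplier at $c^k$. If $\mu^k$ is this multiplier and $x_{\mathcal L}$ retains every expansion of $x^k_{\mathcal L}$, then Eqn. (6) is equivalent to $x_{\mathcal L}\in R(x^k_{\mathcal C},y^k)$.*

*Proof.* Eqn. (6) gives $c\ge c^k$ and $\mu^k\cdot(c-c^k)=0$, so part 1 follows from Prop. 1.

For part 2, Eqns. (2)–(3) at $(y^k,c^k)$ show that the optimal multipliers form a nonempty closed subset of the nonnegative orthant, and that the minimum of two of them is again one. A multiplier with the smallest coordinate sum is therefore the least. Since $x_{\mathcal L}$ retains every expansion, $c_{t,i}-c^k_{t,i}$ is nonnegative and nondecreasing in $t$. If $x_{\mathcal L}\in R(x^k_{\mathcal C},y^k)$, then by Prop. 1 some optimal multiplier vanishes on every coordinate where $c$ exceeds $c^k$, and so does the least one. A strict excess in period $t$ persists for all $t'\ge t$, which gives Eqn. (6). □

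## 5. Limiting instances

All instances have one period, one customer with unit demand, and the three open plants of Table 1. There are no transportation or maintenance costs. Expansions take effect immediately; if they take one period, add an initial period without demand.

| Plant | Owner | Price | Initial capacity | Capacity if expanded |
|---|---|---|---|---|
| $\mathcal C_1$ | Competitor | 3 | 0 | 2 |
| $\mathcal L_1$ | Leader | 4 | 0 | 2 |
| $\mathcal C_2$ | Competitor | 5 | 2 | 4 |

Table 1: Plants in Instances 1–4

Expanding $\mathcal C_2$ has a positive cost and no benefit, so we disregard it. Let $\alpha$ be the margin of $\mathcal C_1$ minus its expansion cost, and let $\beta$ be the margin of $\mathcal C_2$. The competitor earns $\alpha$ by expanding $\mathcal C_1$. Otherwise he earns $0$ if the leader expands, and $\beta$ if she does not. The prices are distinct, so the three rules agree in Instances 1–3. In every instance, the reaction to $x^k_{\mathcal L}$ is that $\mathcal C_1$ is expanded and serves the customer.

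**Instance 1. The printed equivalence fails.** Let $\alpha=2$ and $\beta=1$, and let $x^k_{\mathcal L}$ expand $\mathcal L_1$. All plants have slack, so $\mu^k=0$ is the only optimal multiplier. The plan that does not expand violates Eqn. (6), yet it has the same unique reaction. If instead $\beta=3$, that plan changes the reaction, although the prices, demand, capacities, $y^k$ and $\mu^k$ are as before. Hence no test based on those data alone can describe the entire region.

**Instance 2. The converse needs the least multiplier.** Let $\alpha=2$ and $\beta=1$, and let $x^k_{\mathcal L}$ not expand. The multiplier equal to $1$ at $\mathcal L_1$ and $0$ elsewhere is optimal. With this multiplier, expanding $\mathcal L_1$ violates Eqn. (6) but preserves the reaction.

**Instance 3. Sufficiency needs Assumption 1.** Let $\alpha=-1$ and $\beta=-2$, and let $x^k_{\mathcal L}$ not expand. Then $\mu^k=0$ is optimal, so expanding $\mathcal L_1$ satisfies Eqn. (6). After that expansion, however, the competitor prefers not to expand.

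**Instance 4. The hierarchical rule needs its own prices.** In Instance 2, lower the price of $\mathcal L_1$ to $3$ and give it a positive margin. For the prices $P$, the multiplier $0$ is optimal, and with it expanding $\mathcal L_1$ satisfies Eqn. (6). Under the hierarchical rule, however, the customer then moves to $\mathcal L_1$. The prices $P-\varepsilon g$ detect this, because Eqn. (2) forces a positive multiplier at $\mathcal L_1$.

## 6. Conclusions

When the competitor's margins are nonnegative, a reaction survives an increase in the leader's capacities exactly when its market assignment remains optimal. One transfer of demand between two plants is enough to prove this, with or without ties. The multiplier test of [2] is therefore sufficient, and with the least multiplier it is exact for plans that only add expansions. Instance 1 shows that an exact test for plans that remove capacity would also have to use the competitor's costs.

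## Appendix A. Proof of Prop. 1

Statement (a) implies (b) by Def. 1. Steps 1 and 2 prove the reverse implication, and Step 3 brings in the multipliers.

**Step 1.** *Let $b\le b'$ be capacity vectors, $y\in\Psi(b)$ and $y'\in\Psi(b')$. Then there are $z\in\Psi(b)$ and $z'\in\Psi(b')$ such that*

$$z+z'=y+y',\qquad \ell(z)\ge\min\{b,\ell(y')\}. \tag{A.1}$$

The set $Z=\{z\in Y(b):z\le y+y'\}$ is compact and contains $y$. Let $z$ be the point of $Z$ nearest to $y'$ in Euclidean distance. Suppose that $\ell_{t,i}(z)$ is smaller than both $b_{t,i}$ and $\ell_{t,i}(y')$. Then $z_{t,i,j}<y'_{t,i,j}$ for some customer $j$. Both assignments meet the demand $D_{t,j}$, so $z_{t,h,j}>y'_{t,h,j}$ for some plant $h$. Transfer a small amount from $z_{t,h,j}$ to $z_{t,i,j}$. Plant $i$ has spare capacity and both entries move toward those of $y'$, so the new point lies in $Z$ and is nearer to $y'$. This contradiction proves the inequality in Eqn. (A.1).

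The remainder $z'=y+y'-z$ is nonnegative and meets every demand. Its loads satisfy

$$\ell(z')\le b+\ell(y')-\min\{b,\ell(y')\}=\max\{b,\ell(y')\}\le b',$$

so $z'\in Y(b')$. Optimality of $y$ and $y'$ gives $p\cdot z\ge p\cdot y$ and $p\cdot z'\ge p\cdot y'$. Since $z+z'=y+y'$, both are equalities, and $z$ and $z'$ are optimal.

**Step 2.** *Statement (b) implies (a).*

Fix $\tilde x\in X_{\mathcal C}$, and put $b=c(x^k_{\mathcal L},\tilde x)$ and $b'=c(x_{\mathcal L},\tilde x)$. Then $b\le b'$, with equality at the competitor's plants. Apply Step 1 to the $y\in\Psi(b)$ that is worst for him and the $y'\in\Psi(b')$ that is best for him. At his plants $\ell(y')\le b$, so there Eqn. (A.1) gives $\ell(z)\ge\ell(y')$, and hence $\ell(z')\le\ell(y)$. By Eqn. (4) and Assumption 1,

$$
\begin{aligned}
\overline V(x_{\mathcal L},\tilde x)&=NPV_{\mathcal C}(\tilde x,y')\le NPV_{\mathcal C}(\tilde x,z)\le\overline V(x^k_{\mathcal L},\tilde x),\\
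\underline V(x_{\mathcal L},\tilde x)&\le NPV_{\mathcal C}(\tilde x,z')\le NPV_{\mathcal C}(\tilde x,y)=\underline V(x^k_{\mathcal L},\tilde x).
\end{aligned}
$$

Thus no right-hand side in Eqn. (5) increases when $x_{\mathcal L}$ replaces $x^k_{\mathcal L}$.

The left-hand side $NPV_{\mathcal C}(x^k_{\mathcal C},y^k)$ does not depend on the leader's plan. The left-hand side $\overline V(\cdot,x^k_{\mathcal C})$ cannot decrease, because by (b) the market's optimal costs at $c^k$ and $c$ agree, so that $\Psi(c^k)\subseteq\Psi(c)$. Hence Eqn. (5) still holds, and together with (b) this is (a).

**Step 3.** *Statements (b) and (c) are equivalent.*

We have $y^k\in Y(c^k)\subseteq Y(c)$. For every $\mu\ge0$,

$$\mu\cdot\big(c-\ell(y^k)\big)=\mu\cdot\big(c^k-\ell(y^k)\big)+\mu\cdot(c-c^k),$$

and both terms on the right are nonnegative. Eqn. (2) does not involve the capacities. Therefore $\mu$ satisfies Eqns. (2)–(3) at $(y^k,c)$ if and only if it satisfies them at $(y^k,c^k)$ and $\mu\cdot(c-c^k)=0$. By complementary slackness, (b) is equivalent to (c). □
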